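\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\allowdisplaybreaks[4]

\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for Robust Proximal
Primal-Dual Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the Robust Proximal Primal-dual algorithm (RPP) of Ou and
Lu, in which networked agents minimize a sum of smooth nonconvex functions
while perturbing the messages they send. Its $\mathcal{O}(1/T)$ stationarity
bound was originally derived from an augmented Lagrangian with several
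correction terms. We give a short, self-contained proof that replaces this
potential by an energy identity for one scalar recursion and the descent
inequality at the network average. The original theorem is recovered with its
constants and over its whole range of parameters and perturbations. Moreover,
the proof needs only three explicit parameter inequalities. These admit larger
stepsizes, for which the rate depends linearly, instead of quadratically, on
the eigengap of the network.
\end{abstract}

\section{INTRODUCTION}
Many tasks in learning and resource allocation require a network of agents to
minimize a sum of private nonconvex functions. Primal-dual methods suit these
tasks because they reach stationary points with constant stepsizes and use
only communication between neighbors.

Such methods are commonly analyzed in one of two ways. The first corrects the
Augmented Lagrangian (AL) until it decreases along the iterates
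\cite{hong2017,sun2019}. The second follows the network average and bounds the
disagreement in an eigenbasis of the weight matrix, by solving a scalar
recursion \cite{tang2018} or by a similarity transformation that makes the
dynamics contractive \cite{alghunaim2022}. For strongly convex objectives,
\cite{nedic2017} combines estimates of this kind by the small-gain theorem, and
\cite{tian2026} applies that theorem after diagonalization, with gradient
increments as inputs and iterate increments as outputs.

Recently, Ou and Lu \cite{ou2026} introduced RPP, which has a dual momentum
term and masks its messages by perturbations proportional to the latest step.
These perturbations may be biased, so they are covered neither by the zero-mean
noise model of \cite{tang2018,alghunaim2022} nor by the unperturbed framework
of \cite{ou2026b}. However, the only analysis of RPP known to us, that of
\cite[Theorem~1]{ou2026}, is rather involved. It takes the first route: it
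bounds dual increments by second differences of the primal iterates, estimates
the change of the AL, adds matrix-weighted corrections to obtain a decreasing
potential, and then bounds that potential from both sides.

In this paper, we prove that theorem by the second route. The splitting into
average and disagreement and the small-gain viewpoint are taken from
\cite{tang2018,alghunaim2022,nedic2017,tian2026}, and quadratic energies are a
standard tool of dissipativity theory \cite{willems1972,hu2017}. We contribute
the following:
\begin{itemize}
\item[1)] We find an exact energy identity for the scalar recursion that RPP
obeys along each eigenvector. The identity absorbs the momentum, and it treats
the gradients and both perturbations as a single input. The resulting gain is
an absolute constant.
\item[2)] Adding this estimate to the descent inequality proves
\cite[Theorem~1]{ou2026} with its original constants. No AL, characteristic
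roots or similarity transformation are needed, and no result of \cite{ou2026}
is used.
\item[3)] The same proof holds under weaker parameter conditions and improves
the dependence on the eigengap $\kappa_{\mb L}$, as Table~\ref{tab} shows.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{ccc}
\toprule
 & Ou and Lu \cite{ou2026} & \textbf{This paper}\\
\midrule
Main tool & corrected AL & scalar identity\\
Auxiliary tuning constants & ten & none\\
Smallest order of $1/\alpha$ & $\bar M\kappa_{\mb L}^2$ & $\bar M\kappa_{\mb L}$\\
Conv. rate & $\mathcal O(\bar M\kappa_{\mb L}^2/T)$ & $\mathcal O(\bar M\kappa_{\mb L}/T)$\\
\bottomrule
\end{tabular}
\caption{Two analyses of RPP with stepsize $\alpha$, smoothness constant
$\bar M$ and perturbation level $\sigma_r=\mathcal O(\bar M)$.}
\label{tab}
\end{table}

Sections~\ref{sec problem} and~\ref{sec algorithm} recall the problem and the
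algorithm. Section~\ref{sec analysis} presents the convergence results,
Section~\ref{sec conclusion} concludes, and Section~\ref{sec appendix} contains
all the proofs.

\emph{Notations:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $\otimes$ for the Kronecker product, $\mb I$
and $\mb O$ for the identity and zero matrices, $\mb 1_N$ for the all-one
vector, and $[a]_+=\max\{a,0\}$. A symmetric matrix $\mb A$ has largest
eigenvalue $\lambda_1^{\mb A}$ and Moore-Penrose inverse $\mb A^\dagger$. If
$\mb A\succeq\mb O$, then $\|\mb x\|_{\mb A}^2=\mb x^{\mathsf T}\mb A\mb x$.

\section{PROBLEM FORMULATION}\label{sec problem}
The $N\geq2$ nodes of a connected, undirected graph aim to solve
\begin{equation}
\min_{x\in\R^d} f(x)=\sum_{i=1}^N f_i(x),
\end{equation}
where only node $i$ knows $f_i$. Node $i$ holds an estimate $x_i\in\R^d$, and
communication is described by a weight matrix $\mb L=\mb P\otimes\mb I_d$. We
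keep the assumptions and the normalization of \cite{ou2026}.

\begin{assumption}\label{as smooth}
Every $f_i$ is differentiable with an $\bar M$-Lipschitz gradient, where
$\bar M>0$.
\end{assumption}
\begin{assumption}\label{as lower}
$f^*:=\inf_x f(x)>-\infty$.
\end{assumption}
\begin{assumption}\label{as L}
$\mb L$ is symmetric and positive semi-definite, $\lambda_1^{\mb L}=1$, and its
null space is $\mathcal S:=\{\mb x\in\R^{Nd}: x_1=\dots=x_N\}$.
\end{assumption}

For the stacked vector $\mb x\in\R^{Nd}$, let
$\tilde f(\mb x):=\sum_i f_i(x_i)$, whose gradient is also $\bar M$-Lipschitz.
Let $\lambda\in(0,1]$ be the smallest positive eigenvalue of $\mb L$, so that
the eigengap is $\kappa_{\mb L}=1/\lambda$. The orthogonal projector
$\mb J:=\frac1N\mb 1_N\mb 1_N^{\mathsf T}\otimes\mb I_d$ onto $\mathcal S$
satisfies $\mb J\mb L=\mb O$ and
\begin{equation}\label{J facts}
\tilde f(\mb J\mb x)\geq f^*,\qquad
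\lambda\|\mb x-\mb J\mb x\|^2\leq\|\mb x\|_{\mb L}^2 .
\end{equation}

\section{ALGORITHM DESCRIPTION}\label{sec algorithm}
Fix $\alpha,\rho>0$ and $\eta\in\R$, and let $\mb G=\alpha(\mb I-\mb L/2)$, as
prescribed in \cite[Theorem~1]{ou2026}. We abbreviate
\[
\mb g^k:=\nabla\tilde f(\mb x^k),\quad
\mb s^k:=\mb x^k-\mb x^{k-1},\quad \theta:=1+\eta .
\]
RPP starts from $\mb x^{-1}=\mb x^0=\mb d^0=\hat{\mb d}^0=0$ and computes, for
$k\geq0$,
\begin{align}
\mb x^{k+1}&=\mb x^k-\mb G\big(\mb g^k+\mb r^k
 +\rho\mb L(\mb x^k+\mb d^k+\mb e^k)\big),\label{primal}\\
\hat{\mb d}^{k+1}&=\hat{\mb d}^k+\mb x^{k+1},\label{dual1}\\
\mb d^{k+1}&=\hat{\mb d}^{k+1}+\eta(\hat{\mb d}^{k+1}-\hat{\mb d}^k).
\label{dual2}
\end{align}

\subsection{Perturbation Model}
The vectors $\mb e^k$ and $\mb r^k$ mask the two messages of iteration $k$.
They are arbitrary subject to the following bounds.

\begin{assumption}\label{as noise}
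$\mb e^0=\mb r^0=0$, and there are $\sigma_e,\sigma_r\geq0$ such that, for
$k\geq1$,
\begin{align*}
\|\mb e^k-\mb e^{k-1}\|&\leq\sigma_e\|\mb s^k\|,\\
\max\{\|\mb r^k\|,\|\mb r^k-\mb r^{k-1}\|\}&\leq\sigma_r\|\mb s^k\| .
\end{align*}
\end{assumption}

The model of \cite{ou2026} is a special case. It imposes these bounds at every
node and also bounds $\mb e^k$ itself.

\subsection{Elimination of the Dual Variables}
Multiplying \eqref{primal} by $\mb J$ gives the motion of the average:
\begin{equation}\label{average}
\mb J\mb s^{k+1}=-\alpha\mb J(\mb g^k+\mb r^k),\quad k\geq0 .
\end{equation}
By \eqref{dual1} and \eqref{dual2},
$\mb d^k-\mb d^{k-1}=\mb x^k+\eta\mb s^k$ for $k\geq1$. Subtracting two
consecutive instances of \eqref{primal} thus yields
\begin{equation}\label{difference}
\mb G^{-1}(\mb s^{k+1}-\mb s^k)+\rho\mb L(\theta\mb s^k+\mb x^k)=-\mb h^k,
\end{equation}
where
\[
\mb h^k:=\mb g^k-\mb g^{k-1}+\mb r^k-\mb r^{k-1}
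+\rho\mb L(\mb e^k-\mb e^{k-1}).
\]

\section{CONVERGENCE ANALYSIS}\label{sec analysis}
Along each eigenvector of $\mb L$ in $\mathcal S^\perp$, equation
\eqref{difference} describes a damped oscillator with an input. Our first lemma
bounds its response, with a gain that does not depend on its mass $n$.

\begin{lemma}\label{lem scalar}
Let $|\eta|\leq\frac12$, $\theta=1+\eta$ and $n\geq1+2|\eta|$. Suppose the real
sequences $u_k$, $q_k$ and $s_k:=u_k-u_{k-1}$ satisfy $u_0=0$ and
\begin{equation}\label{oscillator}
n(s_{k+1}-s_k)+\theta s_k+u_k=\theta q_k,\quad k\geq1 .
\end{equation}
Then, for all $T\geq1$,
\begin{equation}\label{gain}
\sum_{k=0}^T\Big(s_{k+1}^2+\frac{u_k^2}{n}\Big)
\leq 6\sum_{k=1}^T q_k^2+9nu_1^2 .
\end{equation}
\end{lemma}

To apply it to RPP, we require
\begin{equation}\label{parameters}
\begin{gathered}
|\eta|+2\sigma_e\leq\tfrac12,\qquad \rho\lambda\geq28(\bar M+\sigma_r),\\
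\alpha\rho(1+2|\eta|)\leq2 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{small step}
\alpha(\bar M+\sigma_r)\leq\alpha\rho\lambda/28\leq1/14 .
\end{equation}
For a fixed $T\geq1$, define
\begin{align*}
A&:=\sum_{k=0}^T\|\mb J\mb s^{k+1}\|^2,\\
E&:=\sum_{k=0}^T\big(\|\mb s^{k+1}\|^2+\alpha\rho\|\mb x^k\|_{\mb L}^2\big).
\end{align*}
The next two lemmas bound each of these finite sums by the other. The first is
Lemma~\ref{lem scalar} summed over the eigenvectors, and the second is the
descent inequality summed over time.

\begin{lemma}\label{lem disagreement}
Under Assumptions~\ref{as smooth}--\ref{as noise} and \eqref{parameters},
\begin{equation}\label{E by A}
\frac E2\leq A+\frac{\alpha}{3\bar M}\|\nabla\tilde f(0)\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem descent}
Under Assumptions~\ref{as smooth}--\ref{as noise} and \eqref{parameters},
\begin{equation}\label{A by E}
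A\leq\alpha\big(f(0)-f^*\big)+\frac{E}{14}.
\end{equation}
\end{lemma}

Adding the two inequalities leads to the convergence rate.

\begin{theorem}\label{thm main}
Suppose Assumptions~\ref{as smooth}--\ref{as noise} and \eqref{parameters}
hold. Then, for all $T\geq1$,
\begin{equation}\label{main bound}
\sum_{k=1}^T\Big(\frac{\alpha}{N}\Big\|\sum_{i=1}^N\nabla f_i(x_i^k)\Big\|^2
+\rho\|\mb x^k\|_{\mb L}^2\Big)\leq3C_0,
\end{equation}
where $C_0:=f(0)-f^*+\frac{1}{3\bar M}\|\nabla\tilde f(0)\|^2$.
\end{theorem}

We now recover the original statement. Its parameter conditions
\cite[(33)--(35), (38)--(41)]{ou2026} involve constants $c$ and $\Delta>1$ and
the positive definite proximal matrix $\mb B=\mb G^{-1}-\rho\mb L$ (see
Remark~\ref{rem B}). They read
\begin{gather}
|\eta|+2\sigma_e<\tfrac12,\quad\sigma_r>0,\quad
c>\frac{20\Delta^2}{3d_2^2},\label{old1}\\
\rho>\frac{d_4+\sqrt{d_4^2+4d_3d_5}}{2d_3},\label{old2}\\
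\mb B\succeq d_6\mb I+\tfrac56cd_1\mb B^{-1},\label{old3}\\
\lambda_1^{\mb B}\leq cd_2\rho,\qquad\xi_1<1/\alpha<\Delta\xi_1,\label{old4}
\end{gather}
where
\begin{gather*}
d_1=\bar M^2+\rho^2(\eta^2+\sigma_e^2)+\sigma_r^2,\quad
d_2=\frac{\lambda}{6(2+[\eta]_+)},\\
d_3=\frac{(cd_2+1)^2}{\Delta^2}-\frac{20c}{3},\quad
d_4=\frac{2(cd_2+1)d_6}{\Delta},\\
d_5=\tfrac{10}{3}c\bar M^2,\quad d_6=(1+2c)(\bar M+2\sigma_r),\\
\xi_1=\tfrac12\Big(d_6+\sqrt{d_6^2+8cd_1/3}\Big).
\end{gather*}
These conditions imply \eqref{parameters}, and so Theorem~\ref{thm main}
contains the following result, which is \cite[Theorem~1]{ou2026}.

\begin{theorem}\label{thm original}
Suppose Assumptions~\ref{as smooth}--\ref{as noise} and
\eqref{old1}--\eqref{old4} hold, with $\mb B\succ\mb O$. Then, for all
$T\geq1$,
\begin{equation}\label{original bound}
\frac1T\sum_{k=1}^T\Big(\frac1N\Big\|\sum_{i=1}^N\nabla f_i(x_i^k)\Big\|^2
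+\rho\|\mb x^k\|_{\mb L}^2\Big)\leq\frac{C_1C_2}{T},
\end{equation}
where $C_1:=\tilde f(\mb x^1)-f^*+\frac{2}{\bar M}\|\nabla\tilde f(0)\|^2$ and
$C_2:=\frac4\alpha+8+\frac{1}{(2+[\eta]_+)c}
\big(8+(5+\frac{18}{c})\frac{12}{c}\big)$.
\end{theorem}

Conditions \eqref{old1} and \eqref{old4} force
$1/\alpha>d_6>1920\kappa_{\mb L}^2\bar M$. In contrast, \eqref{parameters}
admits $1/\alpha=\rho=28\kappa_{\mb L}(\bar M+\sigma_r)$ whenever
$|\eta|+2\sigma_e\leq\frac12$. With this choice, Theorem~\ref{thm main} bounds
the left side of \eqref{original bound} by
\[
3C_0\max\{1,\,28\kappa_{\mb L}(\bar M+\sigma_r)\}/T .
\]
The improvement concerns RPP; for exact diffusion, a $1/T$ term that is linear
in the eigengap already appears in \cite{alghunaim2022}. Since the sparsity of
$\mb L$ is never used, both theorems also apply to the Chebyshev-accelerated
variant of RPP in \cite{ou2026}, where $\mb L$ is a polynomial of the graph
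Laplacian.

\begin{remark}\label{rem B}
The condition $\mb B\succ\mb O$ is implicit in \cite{ou2026}, which defines
weighted norms only for positive semi-definite matrices and uses both
$\|\cdot\|_{\mb B}$ and $\mb B^{-1}$. Section~\ref{app example} shows that
Theorem~\ref{thm original} is false without it.
\end{remark}

\begin{remark}
The proofs of Lemmas~2 and~4 in \cite{ou2026} use, respectively,
$\|\mb e^k\|_{\mb L}\leq\sigma_e\|\mb s^k\|_{\mb L}$ and
$\tilde f(\mb x^k)\geq f^*$. Neither follows from the assumptions: the first
can fail when $0\neq\mb s^k\in\mathcal S$, and the second when
$\mb x^k\notin\mathcal S$. Our proof uses neither inequality.
\end{remark}

\section{CONCLUSIONS}\label{sec conclusion}
We have derived the sublinear convergence of RPP from a scalar energy identity
and the descent inequality at the network average. The argument gives the
theorem of Ou and Lu with its original constants. It also shows that RPP
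tolerates the same momentum and perturbation levels with a stepsize larger by a
factor of order $\kappa_{\mb L}$.

\section{APPENDIX}\label{sec appendix}

\subsection{Proof of Lemma~\ref{lem scalar}}
Let $m:=n-\theta$. Since $m\geq|\eta|\geq\eta^2$,
\begin{equation}\label{W}
W(x,y):=x^2+\eta xy+my^2\geq\tfrac34x^2+(\tfrac x2+\eta y)^2 .
\end{equation}
Fix $k\geq1$, write $(u,s,p,q)=(u_k,s_k,s_{k+1},q_k)$, and set $a:=p-q$ and
$b:=s-q$. Then \eqref{oscillator} becomes $u=mb-na$. Define
$V_k:=ab+u(b-a)$. Substituting first $u=-\theta a-m(a-b)$, and alternatively
$na=mb-u$, gives
\begin{align*}
V_k&=ab+\theta a(a-b)+m(a-b)^2=W(a,a-b),\\
nV_k&=(mb-u)(b-u)+nub=W(u,b).
\end{align*}
By \eqref{W}, both $a^2$ and $u^2/n$ are at most $\frac43V_k$. Hence
\begin{equation}\label{pointwise}
p^2+u^2/n\leq2q^2+2a^2+u^2/n\leq2q^2+4V_k .
\end{equation}

Next, consider the energy $W_k:=W(u_k,s_k)\geq0$. Since
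$W_{k+1}=W(u+p,p)=u^2+(1+\theta)up+np^2$,
\begin{align}
W_{k+1}-W_k&=\theta u(p-s)+u(p+s)+np^2-ms^2\notag\\
&=\theta u(a-b)+\big[u(a+b)+na^2-mb^2\big]\notag\\
&\quad+2q(u+na-mb)+\theta q^2\notag\\
&=\theta(q^2-V_k).\label{identity}
\end{align}
The last step uses $u=mb-na$, which removes the term linear in $q$ and reduces
the bracket to $-\theta ab$. As $W_1=nu_1^2$ and $\theta\geq\frac12$, summing
\eqref{identity} gives
\[
\sum_{k=1}^TV_k\leq\sum_{k=1}^Tq_k^2+2nu_1^2 .
\]
Summing \eqref{pointwise} over $k=1,\dots,T$ and adding the term for $k=0$,
namely $s_1^2=u_1^2\leq nu_1^2$, proves \eqref{gain}.

\subsection{Proof of Lemma~\ref{lem disagreement}}
For $k\geq1$, let $\mb q^k:=-\theta^{-1}(\rho\mb L)^\dagger\mb h^k$.
Assumptions~\ref{as smooth} and~\ref{as noise} give
\begin{equation}\label{input}
\|\mb q^k\|\leq\frac1\theta
\Big(\frac{\bar M+\sigma_r}{\rho\lambda}+\sigma_e\Big)\|\mb s^k\|
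\leq\frac27\|\mb s^k\|,
\end{equation}
because, by \eqref{parameters}, the term in parentheses is at most
$\frac1{28}+\frac14-\frac{|\eta|}2\leq\frac27\theta$.

Let $\mb v$ be a unit eigenvector of $\mb L$ with eigenvalue
$\ell\in[\lambda,1]$. Take the inner product of \eqref{difference} with
$\mb v/(\rho\ell)$. This shows that $u_k=\langle\mb v,\mb x^k\rangle$ and
$q_k=\langle\mb v,\mb q^k\rangle$ satisfy \eqref{oscillator} with
\[
\frac1n=\alpha\rho\ell\Big(1-\frac\ell2\Big)
\in\Big[\frac{\alpha\rho\ell}{2},\frac{\alpha\rho}{2}\Big].
\]
Thus $n\geq1+2|\eta|$ by \eqref{parameters}, and Lemma~\ref{lem scalar}
applies. Moreover, $\mb x^1=-\mb G\mb g^0$ gives
\[
9nu_1^2=\frac{9\alpha(1-\ell/2)}{\rho\ell}\langle\mb v,\mb g^0\rangle^2
\leq\frac{\alpha}{3\bar M}\langle\mb v,\mb g^0\rangle^2 .
\]
Summing \eqref{gain} over an orthonormal eigenbasis of $\mathcal S^\perp$ and
using \eqref{input}, we obtain
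\begin{align*}
&\sum_{k=0}^T\Big(\|\mb s^{k+1}\|^2
+\frac{\alpha\rho}2\|\mb x^k\|_{\mb L}^2\Big)-A\\
&\qquad\leq\frac{24}{49}\sum_{k=1}^T\|\mb s^k\|^2
+\frac{\alpha}{3\bar M}\|\mb g^0\|^2 .
\end{align*}
Since $\frac{24}{49}<\frac12$, this implies \eqref{E by A}.

\subsection{Proof of Lemma~\ref{lem descent}}
By \eqref{average},
$\frac1\alpha\|\mb J\mb s^{k+1}\|^2
=-\langle\mb g^k+\mb r^k,\mb J\mb s^{k+1}\rangle$.
The smoothness of $\tilde f$, Assumption~\ref{as noise}, the inequality
$2xy\leq x^2+y^2$ and \eqref{J facts} then give, for $k\geq0$,
\begin{align*}
&\tilde f(\mb J\mb x^{k+1})-\tilde f(\mb J\mb x^k)
+\tfrac1\alpha\|\mb J\mb s^{k+1}\|^2\\
&\leq\langle\nabla\tilde f(\mb J\mb x^k)-\mb g^k-\mb r^k,
\mb J\mb s^{k+1}\rangle+\tfrac{\bar M}2\|\mb s^{k+1}\|^2\\
&\leq\big(\bar M\|\mb x^k-\mb J\mb x^k\|+\sigma_r\|\mb s^k\|\big)
\|\mb s^{k+1}\|+\tfrac{\bar M}2\|\mb s^{k+1}\|^2\\
&\leq\tfrac{\bar M}{2\lambda}\|\mb x^k\|_{\mb L}^2
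+\big(\bar M+\tfrac{\sigma_r}2\big)\|\mb s^{k+1}\|^2
+\tfrac{\sigma_r}2\|\mb s^k\|^2 .
\end{align*}
Multiply by $\alpha$ and sum over $k=0,\dots,T$. Since $\mb s^0=0$ and
$\tilde f(\mb J\mb x^{T+1})\geq f^*$,
\[
A\leq\alpha\big(f(0)-f^*\big)
+\max\Big\{\frac{\bar M}{2\rho\lambda},\,\alpha(\bar M+\sigma_r)\Big\}E .
\]
The maximum is at most $\frac1{14}$ by \eqref{parameters} and
\eqref{small step}.

\subsection{Proof of Theorem~\ref{thm main}}
Adding \eqref{E by A} and \eqref{A by E} gives $E\leq\frac73\alpha C_0$. By
\eqref{average}, Assumption~\ref{as noise} and \eqref{small step},
$\alpha\|\mb J\mb g^k\|\leq\|\mb s^{k+1}\|+\frac1{14}\|\mb s^k\|$. The triangle
inequality in $\R^T$ therefore yields
\[
\sum_{k=1}^T\big(\alpha^2\|\mb J\mb g^k\|^2
+\alpha\rho\|\mb x^k\|_{\mb L}^2\big)
\leq\Big(\frac{15}{14}\Big)^2E\leq3\alpha C_0 .
\]
As $\|\mb J\mb g^k\|^2=\frac1N\|\sum_i\nabla f_i(x_i^k)\|^2$, dividing by
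$\alpha$ proves \eqref{main bound}.

\subsection{Proof of Theorem~\ref{thm original}}
\textbf{(i)} We check \eqref{parameters}. Its first inequality is part of
\eqref{old1}. Since $d_2\leq\lambda/12\leq1/12$, \eqref{old1} also gives
$c>960$, $cd_2>80$ and $d_3>0$. Hence, by \eqref{old2},
\[
\rho>\frac{d_4}{d_3}>\frac{2d_6}{cd_2+1}
>\frac{4c(\bar M+\sigma_r)}{\frac32cd_2}
\geq\frac{32(\bar M+\sigma_r)}{\lambda},
\]
which implies the second inequality. Since $\lambda_1^{\mb L}=1$, the number
$\mu:=2/\alpha-\rho$ is an eigenvalue of $\mb B\succ\mb O$. By \eqref{old3},
$\mu^2\geq\frac56cd_1\geq4\rho^2\eta^2$. Thus $\mu\geq2\rho|\eta|$, which is
the third inequality.

\textbf{(ii)} We compare the constants. By smoothness,
$\|\mb x^1\|\leq\alpha\|\mb g^0\|$ and \eqref{small step},
\[
f(0)-\tilde f(\mb x^1)
\leq\Big(\alpha+\frac{\bar M\alpha^2}2\Big)\|\mb g^0\|^2
\leq\frac{\|\mb g^0\|^2}{\bar M},
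\]
so $0\leq C_0\leq C_1$. Also,
$3\max\{1,1/\alpha\}\leq4/\alpha+8\leq C_2$. Hence \eqref{main bound} implies
\eqref{original bound}.

\subsection{Example for Remark~\ref{rem B}}\label{app example}
This example is not used in the proofs above. Let $N=2$, $d=1$,
$\mb L=\mb I-\mb J$, $f_1(x)=x$, $f_2(x)=-x$ and $\mb e^k=\mb r^k=0$. Choose
$\eta=0$, $\rho=1$, $\alpha=\frac{14}5$, $\sigma_e=\frac1{180}$, $c=4320$ and
$\Delta=2$. The eigenvalues of $\mb B$ are $\frac5{14}$ and $-\frac27$, and
both satisfy $\mu>1/(9\mu)$. As $\bar M=\sigma_r\downarrow0$, we have
$d_4,d_5,d_6\to0$, $\frac56cd_1\to\frac19$ and $\xi_1\to\sqrt{4/45}$. Thus
Assumptions~\ref{as smooth}--\ref{as noise} and \eqref{old1}--\eqref{old4} hold
for small $\bar M=\sigma_r>0$. However, by \eqref{difference},
$u_k=x_1^k-x_2^k$ obeys $u_{k+1}=-\frac45u_k+\frac25u_{k-1}$ with
$u_0=0\neq u_1$. This recursion has the characteristic root
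$-(2+\sqrt{14})/5<-1$, so $\|\mb x^k\|_{\mb L}\to\infty$ and
\eqref{original bound} fails.

\end{document}
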